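# Global Convergence and Complexity of a Sized Structured BFGS Method for the Nonlinear Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured quasi-Newton methods add a secant correction to the Gauss-Newton matrix. We show that Powell's global convergence theorem is false for the structured BFGS methods of Dennis-Martínez-Tapia and of Huschens. With the standard initial matrix and exact line searches, each can converge to a nonstationary point although the objective is a strictly convex quadratic and all matrices are positive definite.

We then give a sized structured BFGS method for which Powell's theorem holds. If the Jacobian is Lipschitz continuous and the secant vector is safeguarded with a fixed threshold, its Wolfe-Powell steps achieve on average a fixed fraction of the decrease predicted by the Levenberg-Marquardt model. This needs no convexity, and the fraction is independent of the dimensions and of the norm and rank of the Jacobian. For suitable parameters, convergence to a nondegenerate nonzero residual minimizer with Hölder continuous Hessian is superlinear. Convergence to a zero is quadratic under a local error bound, even if the zero is not isolated.

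**Keywords:** least squares problems, structured BFGS method, sizing, global convergence, complexity, counterexample

## 1. Introduction

Given a twice continuously differentiable map $R=(r_1,\dots,r_m)^T:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$, we study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2. \tag{1.1}$$

The gradient of $f$ is $g=J^TR$ and its Hessian is $G=C+S$, where

$$C(x)=J(x)^TJ(x),\qquad S(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x).$$

A subscript $k$ denotes evaluation at the iterate $x_k$. We put $s_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$, and write the BFGS formula as

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

If $B\succ0$ and $y^Ts>0$, this matrix is positive definite and its determinant is $(y^Ts/s^TBs)\det B$.

A structured method computes $C_k$ at every iteration and estimates only the remainder of the Hessian. Two standard structured BFGS methods search along $-B_k^{-1}g_k$, where

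$$\begin{gathered}B_k=C_k+w_kA_k,\qquad B_k^s=C_{k+1}+w_{k+1}A_k,\\ \hat y_k=C_{k+1}s_k+\frac{w_{k+1}}{w_k}(J_{k+1}-J_k)^TR_{k+1},\qquad B_{k+1}=U(B_k^s,s_k,\hat y_k).\end{gathered} \tag{1.2}$$

The last equation defines $A_{k+1}$. The choice $w_k=1$ is the method of Dennis, Martínez and Tapia (DMT) [6], and $w_k=\|R_k\|$ is that of Huschens [9]. Both are locally superlinearly convergent, and the second is quadratically convergent for zero residual problems. Other methods multiply $A_k$ by a *sizing* factor [2, 5] or keep $B_k$ in factorized form [21].

Much less is known globally. Powell [17] proved that the ordinary BFGS method with a Wolfe-Powell line search minimizes every smooth convex function with bounded level sets. Wang, Li and Qi [20] pointed out that structured methods lacked a global theory. They named two obstacles: the line search does not keep $B_k$ positive definite, and $f$ may be nonconvex.

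Their own method, like the hybrids of [1, 8], switches between Gauss-Newton steps and BFGS steps. It converges globally because of the modification of Li and Fukushima [11]. During its BFGS steps, however, $C_{k+1}$ enters only through the vector $C_{k+1}s_k$. Zhou and Chen [23] gave a globally convergent hybrid that approximates $S$ by a positive definite matrix, which cannot represent negative curvature in $S$. Global convergence has also been obtained by regularizing a factorized method [24], by trust regions [12], and by cautious limited memory updates [13].

This paper has two main results.

First, removing the two obstacles named in [20] does not suffice. Both methods (1.2) can fail when $f$ is a strictly convex quadratic in three variables and every $B_k$ and $B_k^s$ is positive definite (Theorem 4.1).

Second, a structured method can be globalized by sizing. We correct the Levenberg-Marquardt (LM) matrix $D_k=C_k+\mu\|R_k\|I$, perform the BFGS update before replacing $D_k$, and size the correction by a factor $\tau_k$ with $\tau_kD_k\preceq D_{k+1}$. The method has no switches or restarts, and its correction may be indefinite. For a Lipschitz continuous Jacobian we prove the following.

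- Every Wolfe-Powell step preserves positive definiteness, and Powell's theorem holds with the unmodified secant vector.
- With a fixed safeguard on the secant vector, the actual decrease is on average a fixed fraction of the decrease predicted by the LM model, also for nonconvex $f$. The fraction does not depend on $m$, $n$ or the singular values of $J$. This gives complexity bounds of the kind known for regularized Gauss-Newton methods [16, 19].
- Under the assumptions of Section 3, the rate is superlinear for nonzero residual problems and quadratic for zero residual problems. The latter result needs only an error bound.

To our knowledge, these properties have not previously been obtained together for a structured quasi-Newton method.

Section 2 presents the method and its global analysis. Section 3 treats the unit step and the local rates. Section 4 contains the counterexamples. We make no claims about numerical performance.

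## 2. A Sized Structured BFGS Method and Its Global Convergence

Let $\Omega=\{x\mid f(x)\le f(x_0)\}$. In Sections 2 and 3 we assume that

$$\|J(x)-J(z)\|\le L\|x-z\|$$

on a convex set containing all points within distance $1$ of $\Omega$. Such an $L$ exists if $\Omega$ is bounded.

Fix $\mu>0$. When $R_k\ne0$, define

$$\rho_k=\|R_k\|,\qquad D_k=C_k+\mu\rho_kI,\qquad \pi_k=g_k^TD_k^{-1}g_k,\qquad \omega_k=1-\pi_k/\rho_k^2 .$$

We use the dual norms $\|z\|_k=(z^TD_kz)^{1/2}$ and $\|z\|_{k*}=(z^TD_k^{-1}z)^{1/2}$. The LM step $\bar p_k=-D_k^{-1}g_k$ attains

$$\min_p\ \{\|R_k+J_kp\|^2+\mu\rho_k\|p\|^2\}=\rho_k^2-\pi_k=\omega_k\rho_k^2. \tag{2.1}$$

Thus $\pi_k/2$ is the decrease of $f$ predicted by the LM model, and $0<\omega_k\le1$. The number $1-\omega_k$ is a predicted version of the relative decrease that Fletcher and Xu [8] use to detect zero residual problems.

**Algorithm 1 (A Sized Structured BFGS Method)**

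**Step 0** Choose $x_0$ with $g_0\neq0$, constants $\mu>0$ and $0<\sigma_1<\sigma_2<1$, and a nondecreasing sequence of thresholds $\Lambda_k\in(0,\infty]$. Set $A_0=0$ and $k=0$.

**Step 1** Set $B_k=D_k+A_k$ and $p_k=-B_k^{-1}g_k$.

**Step 2** Find $\lambda_k>0$ such that

$$f(x_k+\lambda_kp_k)\le f_k+\sigma_1\lambda_kg_k^Tp_k,\qquad g(x_k+\lambda_kp_k)^Tp_k\ge\sigma_2g_k^Tp_k. \tag{2.2}$$

Take $\lambda_k=1$ whenever it qualifies.

**Step 3** Set $x_{k+1}=x_k+\lambda_kp_k$. Stop if $g_{k+1}=0$.

**Step 4** Set $y_k=\gamma_k+t_kD_ks_k$, where

$$t_k=\begin{cases}0,&\text{if }\|\gamma_k\|_{k*}^2\le\Lambda_k\gamma_k^Ts_k,\\ \|\gamma_k\|_{k*}/\|s_k\|_k,&\text{otherwise.}\end{cases}$$

**Step 5** Set $\tilde B_k=U(B_k,s_k,y_k)$ and

$$A_{k+1}=\tau_k(\tilde B_k-D_k),\qquad \tau_k=\omega_{k+1}\max\{\tau\le1\mid \tau D_k\preceq D_{k+1}\}.$$

**Step 6** Increase $k$ by one and go to Step 1.

**Remark** Step 4 is a version of the Li-Fukushima shift [11] in the metric $D_k$. The choice $\Lambda_k\equiv\infty$ disables it. Step 5 applies a rank-two secant update to $A_k$ and then sizes it, so the secant equation is imposed on $\tilde B_k$ rather than on $B_{k+1}$. An iteration costs $O(mn^2+n^3)$ operations, including one eigenvalue computation for $\tau_k$.

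Suppose $B_k\succ0$. Since $f\ge0$, a step satisfying (2.2) exists. With $d_k=-g_k^Ts_k>0$, we have

$$s_k^TB_ks_k=\lambda_kd_k,\qquad f_k-f_{k+1}\ge\sigma_1d_k,\qquad y_k^Ts_k\ge\gamma_k^Ts_k\ge(1-\sigma_2)d_k. \tag{2.3}$$

Hence $\tilde B_k\succ0$, and

$$B_{k+1}=\tau_k\tilde B_k+(D_{k+1}-\tau_kD_k)\succ0. \tag{2.4}$$

So the algorithm is well defined. Asymptotic statements below concern runs that do not stop.

The first lemma shows that changing the Jacobian never moves a relative eigenvalue away from $1$.

**Lemma 2.1** *For each $z\ne0$ there is $\vartheta\in(0,\omega_{k+1}]$ such that*

$$\frac{z^TB_{k+1}z}{z^TD_{k+1}z}=1-\vartheta+\vartheta\,\frac{z^T\tilde B_kz}{z^TD_kz}. \tag{2.5}$$

*For every $i$, the $i$th smallest eigenvalue of $D_{k+1}^{-1}B_{k+1}$ lies between $1$ and the $i$th smallest eigenvalue of $D_k^{-1}\tilde B_k$.*

**Proof** Take $\vartheta=\tau_kz^TD_kz/z^TD_{k+1}z$ and use (2.4). If $q(z)$ denotes the quotient on the right of (2.5), then the left side lies between $\min\{1,q(z)\}$ and $\max\{1,q(z)\}$. The Courant-Fischer theorem gives the second assertion. □

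Define

$$K=1+L/\mu,\qquad \kappa_k=\|y_k\|_{k*}^2/y_k^Ts_k .$$

The next lemma uses the least squares structure to obtain bounds that do not involve $\|J\|$.

**Lemma 2.2** *We have $\|\gamma_k\|_{k*}\le K\|s_k\|_k$. If $t_k\ne0$, then $\kappa_k\le2K$. In all cases $\kappa_k\le\max\{\Lambda_k,2K\}$.*

**Proof** Put $\ell=L/\mu$. Since $\rho_{k+1}\le\rho_k$,

$$\begin{aligned}\|R_{k+1}-R_k\|&\le\|J_ks_k\|+\min\{2\rho_k,\ L\|s_k\|^2/2\}\\&\le\|J_ks_k\|+\sqrt{L\rho_k}\,\|s_k\|\le\sqrt{1+\ell}\,\|s_k\|_k .\end{aligned}$$

Now $\gamma_k=J_k^T(R_{k+1}-R_k)+(J_{k+1}-J_k)^TR_{k+1}$. Therefore, for every $z$,

$$\gamma_k^Tz\le\|s_k\|_k\left(\sqrt{1+\ell}\,\|J_kz\|+\ell\sqrt{\mu\rho_k}\,\|z\|\right)\le\sqrt{1+\ell+\ell^2}\,\|s_k\|_k\|z\|_k .$$

This proves the first assertion, and it shows that $t_k\le K$. If $t_k\ne0$, then

$$\|y_k\|_{k*}^2=2t_k^2\|s_k\|_k^2+2t_k\gamma_k^Ts_k=2t_ky_k^Ts_k,$$

so $\kappa_k\le 2K$. If $t_k=0$, then $\kappa_k\le\Lambda_k$ by Step 4. □

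We now prove the main estimate. The argument builds on the trace and determinant technique of Powell [17] and Byrd and Nocedal [3], which also gives explicit rates for ordinary BFGS [10]. A moving metric is used in the analysis of Riemannian BFGS [18], where the matrix is transported isometrically. Here Lemma 2.1 takes the place of that transport.

**Theorem 2.1** *Let $k\ge1$, and let $M\ge1$ satisfy $\kappa_j\le M$ for all $j<k$. Then*

$$\frac1k\sum_{j<k}\frac{f_j-f_{j+1}}{\pi_j}\ \ge\ \Big(\prod_{j<k}\frac{f_j-f_{j+1}}{\pi_j}\Big)^{1/k}\ \ge\ c(M):=\frac{\sigma_1(1-\sigma_2)}{4M^3}. \tag{2.6}$$

*If $\Lambda_k<\infty$, one may always take $M=\max\{\Lambda_k,\ 2+2L/\mu\}$.*

**Proof** Let $a=2-2/M\in[0,2)$ and

$$\varphi(\zeta)=\zeta/M-\ln\zeta+a\ln(1+\zeta),\qquad\zeta>0 .$$

The function $\zeta\varphi'(\zeta)$ is increasing and vanishes at $\zeta=1$. So $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Let $\Psi(B,D)$ be the sum of $\varphi$ over the eigenvalues of $D^{-1}B$. By Lemma 2.1 and $B_0=D_0$,

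$$\Psi(B_{j+1},D_{j+1})\le\Psi(\tilde B_j,D_j),\qquad \Psi(B_k,D_k)\ge n\varphi(1)=\Psi(B_0,D_0). \tag{2.7}$$

Put $X=D_j^{-1/2}B_jD_j^{-1/2}$, $\tilde X=D_j^{-1/2}\tilde B_jD_j^{-1/2}$, and

$$b_j=\frac{\|B_js_j\|_{j*}^2}{s_j^TB_js_j},\qquad \eta_j=\frac{y_j^Ts_j}{s_j^TB_js_j}.$$

Then $\tilde X=X-uu^T+vv^T$ with $\|u\|^2=b_j$ and $\|v\|^2=\kappa_j\le M$. Moreover $\det\tilde X=\eta_j\det X$, and

$$\det(I+\tilde X)\le\det(I+X+vv^T)\le(1+M)\det(I+X).$$

Using $1-b_j/M\le\ln(M/b_j)$ and $1+M\le2M$, we obtain

$$\Psi(\tilde B_j,D_j)-\Psi(B_j,D_j)\le1-\frac{b_j}M-\ln\eta_j+2\ln(1+M)\le\ln\frac{4M^3}{b_j\eta_j}.$$

Summing over $j<k$ and using (2.7) gives $\prod_{j<k}b_j\eta_j\le(4M^3)^k$.

On the other hand, $B_js_j=-\lambda_jg_j$ and (2.3) give

$$b_j\eta_j=\frac{\pi_j\,y_j^Ts_j}{d_j^2}\ge\frac{\sigma_1(1-\sigma_2)\pi_j}{f_j-f_{j+1}} .$$

This proves the second inequality of (2.6). The first is the arithmetic-geometric mean inequality. The last assertion follows from Lemma 2.2. □

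The following theorem collects the consequences. Part (ii) includes Powell's theorem for the method without any shift.

**Theorem 2.2** *Let $\{x_k\}$ be generated by Algorithm 1. When $\Lambda_k<\infty$, put $c_k=c(\max\{\Lambda_k,2K\})$.*

*(i) If $\Lambda_k<\infty$, then $\min_{j<k}\pi_j\le f_0/(c_kk)$. If $\Omega$ is bounded and $\Lambda_k=o(k^{1/3})$, then $\liminf_{k\to\infty}\|g_k\|=0$. If $\Omega$ and $\{\Lambda_k\}$ are bounded, an iterate with $\|g_k\|\le\epsilon$ is found in $O(\epsilon^{-2})$ iterations.*

*(ii) Let $f$ be convex and $\Omega$ bounded. For any thresholds, including $\Lambda_k\equiv\infty$, we have $f_k\to f^*=\min f$. If $f^*>0$ or $\{\Lambda_k\}$ is bounded, then $f_k-f^*=O(1/k)$.*

*(iii) Suppose $J(x)J(x)^T\succeq\varsigma^2I$ on $\Omega$ with $\varsigma>0$. If $\Lambda_k<\infty$ and $\rho_k>0$, then*

$$c_kk\le\frac{\mu\rho_0}{\varsigma^2}+\ln\frac{\rho_0}{\rho_k}.$$

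**Proof** (i) The sum in (2.6) is at most $f_0/\min_{j<k}\pi_j$, which gives the first claim. The others follow from $0<\|g_j\|^2\le\|D_j\|\pi_j$ and the boundedness of $\{D_j\}$.

(ii) Suppose first that $\kappa_j\le M$ for all $j$ and some $M\ge1$. Let $x^*$ be a minimizer, $\Delta_j=f_j-f^*>0$ and $r=\sup_j\|x_j-x^*\|_j<\infty$. Convexity gives $\Delta_j\le r\sqrt{\pi_j}$. Hence

$$\frac{f_j-f_{j+1}}{\pi_j}\le r^2\Big(\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\Big),$$

and (2.6) yields $\Delta_k\le r^2/(c(M)k)$.

By Lemma 2.2, such an $M$ exists if $\{\Lambda_k\}$ is bounded. It also exists if $\bar\rho=\lim\rho_k>0$, and in particular if $f^*>0$. Indeed,

$$\gamma_j=\bar G_js_j,\qquad \bar G_j=\int_0^1G(x_j+ts_j)\,dt, \tag{2.8}$$

where $0\preceq\bar G_j\preceq M_GI$ with $M_G=\max_\Omega\|G\|$. Thus $\|\gamma_j\|_{j*}^2\le M_G\gamma_j^Ts_j/(\mu\bar\rho)$, and so $\kappa_j\le\max\{M_G/(\mu\bar\rho),2K\}$. In the remaining case $\bar\rho=0$, we have $f_k\to0=f^*$.

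(iii) We have

$$\pi_j=R_j^TJ_jJ_j^T(J_jJ_j^T+\mu\rho_jI)^{-1}R_j\ge\frac{\varsigma^2\rho_j^2}{\varsigma^2+\mu\rho_j}$$

and $f_j-f_{j+1}\le\rho_j(\rho_j-\rho_{j+1})$. So the $j$th term of the sum in (2.6) is at most $\ln(\rho_j/\rho_{j+1})+\mu(\rho_j-\rho_{j+1})/\varsigma^2$. Summation completes the proof. □

With $\mu=L>0$ and $\Lambda_k\equiv4$, the constant $c_k$ depends only on $\sigma_1$ and $\sigma_2$. Part (iii) then gives $\rho_k\le\epsilon$ within $O(L\rho_0/\varsigma^2+\ln(\rho_0/\epsilon))$ iterations, whatever the condition number of $J$. Methods that see only $f$ and $g$ admit no dimension-free bound of this kind, even for linear residuals [15].

## 3. Acceptance of the Unit Step and Rates of Convergence

Throughout this section $\sigma_1<1/2$, and $e_k=\|x_k-x^*\|$ once the limit $x^*$ is specified. Nothing is assumed about the accuracy of the matrices $B_k$. We begin with nonzero residual problems.

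**Assumption A**

(1) We have $x_k\to x^*$, where $g(x^*)=0$, $R(x^*)\ne0$ and $G_*=G(x^*)\succ0$.

(2) For some $\nu\in(0,1]$, $\|G(x)-G_*\|=O(\|x-x^*\|^\nu)$ as $x\to x^*$.

(3) The thresholds satisfy $\lim_k\Lambda_k>\max\{1,L/\mu\}$.

Condition (3) holds for the choice $\mu=L$, $\Lambda_k\equiv4$ above. If $L$ is unknown, one can take any $\mu>0$ and $\Lambda_k=\ln(k+2)$. This costs only a factor of order $\ln^3k$ in $1/c_k$.

**Theorem 3.1** *Let Assumption A hold. Then $t_k=0$ and $\lambda_k=1$ for all large $k$, and $\sum_k(e_{k+1}/e_k)^2<\infty$. In particular, the convergence is Q-superlinear.*

**Proof** For large $k$, both $f_k-f(x^*)$ and $\pi_k$ lie between positive multiples of $e_k^2$. Since $f_k$ decreases, $e_{k+1}=O(e_k)$ and $\|s_k\|=O(e_k)$.

The Lipschitz condition gives $\|S(x^*)\|\le L\|R(x^*)\|$. Hence $G_*\preceq\max\{1,L/\mu\}\lim_kD_k$. By condition (3), there is a finite $\Lambda$ such that, for large $k$, we have $\Lambda\le\Lambda_k$ and $0\prec\bar G_k\preceq\Lambda D_k$, with $\bar G_k$ as in (2.8). Then $\|\gamma_k\|_{k*}^2\le\Lambda\gamma_k^Ts_k$. So $t_k=0$ eventually, and $\{\kappa_k\}$ is bounded.

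Put $\Delta_k=f_k-f(x^*)>0$. There is $\beta>0$ with $\Delta_k\le\beta\pi_k$ for all $k$. Thus $(f_j-f_{j+1})/\pi_j\le\beta\ln(\Delta_j/\Delta_{j+1})$. By Theorem 2.1, $\Delta_k$ tends to zero R-linearly, and therefore

$$\sum_ke_k^\nu<\infty. \tag{3.1}$$

We next adapt the argument of [3]. Since $\lim_kD_k\succ0$, $D_{k+1}-D_k=O(e_k)$ and $1-\omega_{k+1}=O(e_k^2)$, we have $1-\tau_k=O(e_k)$. By (2.4),

$$\tau_k\tilde B_k\preceq B_{k+1}\preceq\tilde B_k+O(e_k)I. \tag{3.2}$$

Let $X_k=G_*^{-1/2}B_kG_*^{-1/2}$, and let $u_k$ be the unit vector along $G_*^{1/2}s_k$. Put

$$q_k=u_k^TX_ku_k,\qquad h_k=\|X_ku_k\|^2/q_k\ge q_k,\qquad \psi_k=\operatorname{tr}X_k-\ln\det X_k\ge n .$$

For large $k$ we have $\|y_k-G_*s_k\|=O(e_k^\nu)\|s_k\|$. Hence both $y_k^TG_*^{-1}y_k/y_k^Ts_k$ and $y_k^Ts_k/s_k^TG_*s_k$ equal $1+O(e_k^\nu)$. The trace and determinant formulas for $U$, together with (3.2), give

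$$\psi_{k+1}\le\psi_k-(h_k-q_k)-(q_k-1-\ln q_k)+O(e_k^\nu).$$

Both subtracted terms are nonnegative, so they are summable by (3.1). In particular $q_k\to1$. Since

$$\|(X_k-I)u_k\|^2=q_k(h_k-q_k)+(q_k-1)^2,$$

the numbers $\delta_k=\|(B_k-G_*)p_k\|/\|p_k\|$ are square summable.

It follows that $g_k=-G_*p_k+o(\|p_k\|)$, so $p_k\to0$. Taylor expansion gives

$$f(x_k+p_k)-f_k=(\tfrac12+o(1))g_k^Tp_k,\qquad g(x_k+p_k)^Tp_k=o(|g_k^Tp_k|).$$

Hence $\lambda_k=1$ for large $k$. Then $g_{k+1}=\gamma_k-B_ks_k$, which yields $e_{k+1}=O(\delta_k+e_k^\nu)\,e_k$. □

For zero residual problems we use the error bound condition of Yamashita and Fukushima [22].

**Assumption B** The set $X^*=\{x\mid R(x)=0\}$ is nonempty, $\rho_k\to0$, and $\operatorname{dist}(x_k,X^*)=O(\rho_k)$.

This holds if $x_k$ converges to a zero near which $\|R\|$ provides a local error bound. A zero at which $J$ has full column rank is a special case.

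**Theorem 3.2** *Let Assumption B hold, with arbitrary thresholds $\Lambda_k$. Then $\lambda_k=1$ for all large $k$, and $x_k$ converges Q-quadratically to a point $x^*\in X^*$.*

**Proof** Let $x_k+z_k$ be a zero nearest to $x_k$. Then

$$\|z_k\|=O(\rho_k),\qquad R_k=-J_kz_k+O(\rho_k^2). \tag{3.3}$$

Taking $p=z_k$ in (2.1) shows that $\omega_k=O(\rho_k)$.

We first show that all eigenvalues of $D_k^{-1}B_k$ are $1+O(\rho_k)$. By (2.5) they are at least $1-\omega_k$. By (2.5) and the BFGS formula, the largest eigenvalue $\beta_k$ satisfies

$$\beta_{k+1}\le1+\omega_{k+1}(\beta_k+\kappa_k). \tag{3.4}$$

Let $k$ be so large that $\omega_k\le1/2$. Then

$$\frac{\rho_k^2}2\ge\sigma_1\lambda_kg_k^TB_k^{-1}g_k\ge\frac{\sigma_1\lambda_k\pi_k}{\beta_k}\ge\frac{\sigma_1\lambda_k\rho_k^2}{2\beta_k},$$

so $\lambda_k\le\beta_k/\sigma_1$. Also $\|s_k\|_k^2\le2s_k^TB_ks_k=2\lambda_kd_k$. Lemma 2.2 and (2.3) now give

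$$\kappa_k\le\max\Big\{2K,\ \frac{2K^2\lambda_k}{1-\sigma_2}\Big\}=O(\beta_k).$$

Thus (3.4) reads $\beta_{k+1}\le1+O(\rho_{k+1})\beta_k$. So $\{\beta_k\}$ is bounded, and the claim follows.

Since $\|\bar p_k\|_k\le\rho_k$, the claim gives $\|p_k-\bar p_k\|_k=O(\rho_k^2)$. Hence $J_k(p_k-\bar p_k)=O(\rho_k^2)$ and $p_k-\bar p_k=O(\rho_k^{3/2})$. By (2.1), $\bar p_k=O(\rho_k)$ and $R_k+J_k\bar p_k=O(\rho_k^{3/2})$. Therefore $p_k=O(\rho_k)$, $J_kp_k=O(\rho_k)$, and

$$R(x_k+p_k)=R_k+J_k\bar p_k+O(\rho_k^2)=O(\rho_k^{3/2}). \tag{3.5}$$

Consequently $f(x_k+p_k)$ and $g(x_k+p_k)^Tp_k$ are $o(\rho_k^2)$, while $-g_k^Tp_k=(1+o(1))\rho_k^2$. So the unit step satisfies (2.2) for large $k$.

Now $\rho_{k+1}=O(\rho_k^{3/2})$ and $s_k=O(\rho_k)$. Hence $x_k$ converges to some $x^*\in X^*$, with $e_k=O(\rho_k)$ and $\rho_k=O(e_k)$.

To obtain order two, we use the singular value argument of Fan and Yuan [7]. Since $J_k=J(x^*)+O(\rho_k)$, each singular value $\varsigma$ of $J_k$ is either bounded away from zero or $O(\rho_k)$. With $\theta=\mu\rho_k$, in both cases $\theta\varsigma/(\theta+\varsigma^2)=O(\rho_k)$. By (3.3),

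$$R_k+J_k\bar p_k=\theta(\theta I+J_kJ_k^T)^{-1}R_k=-\theta(\theta I+J_kJ_k^T)^{-1}J_kz_k+O(\rho_k^2)=O(\rho_k^2).$$

Substitution in (3.5) gives $e_{k+1}=O(e_k^2)$. □

## 4. Failure of Two Classical Structured BFGS Methods

We return to the methods (1.2). In this section $A_k$ and $B_k$ denote their matrices.

**Theorem 4.1** *For each of the two methods (1.2), there are a residual $R:\mathbb R^3\to\mathbb R^9$ and a point $x_0$ such that*

$$f(x)=\tfrac12(\|x\|^2+3),\qquad C(x)\succeq I\qquad\text{for all }x,$$

*and such that the method, with $A_0=0$ and exact line searches, has the following properties.*

*(i) All $B_k$ and $B_k^s$ are positive definite, and $\hat y_k^Ts_k>0$. For large $k$, $\hat y_k=\gamma_k=s_k$.*

*(ii) The iterates converge to a point $\bar x$ with $\|g(\bar x)\|^2\ge14/15$.*

*The residual is of class $C^\infty$ for the DMT method and of class $C^2$ for the method of Huschens.*

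Since $f$ is quadratic, the exact steps satisfy (2.2) for every $\sigma_1\le1/2$. As in the nonconvex counterexamples for ordinary BFGS [4, 14], we prescribe the iterates first and interpolate afterwards.

Let $(u_{-2},u_{-1},v_0)$ be an orthonormal basis of $\mathbb R^3$, and let $\theta_k=\arcsin4^{-k-1}$. For $k\ge0$ define

$$u_k=\cos\theta_k\,u_{k-2}+\sin\theta_k\,v_k,\qquad v_{k+1}=-\sin\theta_k\,u_{k-2}+\cos\theta_k\,v_k .$$

Every triple $(u_{k-1},u_k,v_{k+1})$ is orthonormal. Put $x_0=v_0$ and $x_{k+1}=x_k-(u_k^Tx_k)u_k$. This point minimizes $\|x\|$ on the line $x_k+\mathbb Ru_k$. By induction,

$$x_k=\|x_k\|v_k,\qquad s_k=-4^{-k-1}\|x_k\|u_k,\qquad 1\ge\|x_k\|^2\ge1-\sum_{j\ge1}16^{-j}=\frac{14}{15}. \tag{4.1}$$

So $x_k$ converges to a point $\bar x$ with $\|\bar x\|^2\ge14/15$.

For the DMT method put $w_k=1$ and $\iota=0$. For the method of Huschens put $w_k=(\|x_k\|^2+3)^{1/2}$ and $\iota=1$. Let $w_\infty=\lim w_k$.

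**Lemma 4.1** *There are symmetric matrices $A_k$ and $C_k\succ I$, with $A_0=0$, such that*

$$B_k=C_k+w_kA_k,\quad B_k^s=C_{k+1}+w_{k+1}A_k,\quad \Phi_k=(C_k-I)^{1/2},\quad \xi_k=-w_k\Phi_k^{-1}A_{k+1}s_k$$

*have the following properties.*

*(a) $B_k\succ0$, $B_k^s\succ0$, and $B_ku_k$ is a positive multiple of $v_k$.*

*(b) $B_{k+1}=U(B_k^s,s_k,B_{k+1}s_k)$. For large $k$, $B_{k+1}s_k=s_k$.*

*(c) $\|\xi_k\|<1$. If $\iota=0$, then $\Phi_k$ and $\xi_k$ are $O(2^{-k^2/2})$. If $\iota=1$, then $\Phi_k=I+O(16^{-k})$ and $\xi_k=s_k+O(64^{-k})$.*

**Proof** *Model matrices.* For numbers $\alpha_k\in(0,2^{-k^2-1}]$ define

$$P_k=I-u_ku_k^T+\alpha_k(v_kv_k^T+v_{k+1}v_{k+1}^T),\qquad Z_k=P_{k+1}-u_ku_k^T .$$

Then $P_k\succ0$, $P_ku_k=\alpha_k\sin\theta_k\,v_k$ and $P_{k+1}u_k=u_k$. So $Z_k\succeq0$ has kernel $\mathbb Ru_k$. If $T>0$ and neither $z$ nor $z'$ is orthogonal to $u_k$, it follows that

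$$B=TZ_k+zz^T\succ0,\qquad B'=TZ_k+z'z'^T\succ0,\qquad U(B,s_k,B's_k)=B'. \tag{4.2}$$

Put $Q_k=Z_k+h_kh_k^T$ with $h_k=\sqrt{1-\alpha_k}\,u_{k+1}+\alpha_{k+1}u_k$. Expansion gives

$$P_k-Q_k=\alpha_k(v_kv_k^T+v_{k+1}v_{k+1}^T+u_{k+1}u_{k+1}^T)+E_k,\qquad\|E_k\|\le5\alpha_{k+1}.$$

The vectors $v_k,v_{k+1}$ span $u_{k-1}^\perp$, and $u_{k+1}^Tu_{k-1}\ne0$. So the matrix in parentheses is positive definite. We choose each $\alpha_{k+1}$ in turn so small that $P_k-Q_k\succ0$.

*Large indices.* For $k>k_0$, where $k_0\ge18$ is fixed below, define

$$C_k=w_k\Big[\frac{1+\iota}{w_\infty}I+\sum_{j\ge k}\Big(\frac{P_j}{w_j}-\frac{Q_j}{w_{j+1}}\Big)\Big].$$

For $k\ge k_0$ put $A_k=(Q_k-C_{k+1})/w_{k+1}$. Then $B_k^s=Q_k$ and $B_{k+1}=P_{k+1}$ for $k\ge k_0$. By (4.2), these matrices satisfy (a) and (b). Whenever $C_k,C_{k+1}\succ I$, the identity $P_{k+1}s_k=s_k$ gives

$$\xi_k=\frac{w_k}{w_{k+1}}\Phi_k^{-1}\Phi_{k+1}^2s_k\qquad(k>k_0).$$

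If $\iota=0$, then $C_k-I=\sum_{j\ge k}(P_j-Q_j)$ is positive definite, decreasing and $O(2^{-k^2})$. Hence $\|\Phi_k^{-1}\Phi_{k+1}\|\le1$, and the asymptotic estimates in (c) follow.

If $\iota=1$, then $w_k-w_\infty=O(16^{-k})$. So $C_k=2I+O(16^{-k})$, and the estimates follow again.

In either case, fix $k_0$ so large that $C_k\succ I$ and $\|\xi_k\|<1$ for all $k>k_0$.

*Small indices.* It remains to lead $A_0=0$ to $A_{k_0}$. We claim that there are vectors $z_k\in u_k+\mathbb Rv_{k+2}$, $k<k_0$, such that the matrices $z_kz_k^T$ span all symmetric $3\times3$ matrices.

The multiples of points on the line $u_k+\mathbb Rv_{k+2}$ are dense in the plane $u_{k+1}^\perp$. Any three consecutive such planes are distinct, and a nonzero quadratic form on $\mathbb R^3$ vanishes on at most two planes. If the matrices chosen so far span a proper subspace, take a nonzero symmetric $W$ orthogonal to it. One of the next three lines contains a point $z$ with $z^TWz\ne0$, and choosing this point enlarges the span. Six groups of three indices suffice, which proves the claim.

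Write $A_{k_0}=\sum_{j<k_0}\eta_jz_jz_j^T$. For a large constant $T$, define

$$A_k=\sum_{j<k}\eta_jz_jz_j^T,\qquad B_{k+1}=T(Z_k+z_kz_k^T)\qquad(0\le k<k_0).$$

Put $B_0=TP_0$ and $C_k=B_k-w_kA_k$ for $k\le k_0$. Since $z_k$ and $u_k$ are orthogonal to $u_{k+1}$, we have $B_{k+1}u_{k+1}=TP_{k+1}u_{k+1}$ for $k<k_0$. For these $k$ we also have

$$B_k^s=TZ_k+(T-w_{k+1}\eta_k)z_kz_k^T .$$

By (4.2), properties (a) and (b) hold when $T$ is large. Finally, the matrices $A_k$ do not depend on $T$, while for $k\le k_0$ the smallest eigenvalue of $C_k$ tends to infinity with $T$. So $C_k\succ I$ and $\|\xi_k\|<1$ for these $k$ as well. □

**Proof of Theorem 4.1** Trigonometric functions act componentwise on vectors. We first construct $\phi:\mathbb R^3\to\mathbb R^3$ with

$$\phi'(x_k)=\Phi_k,\qquad \phi(x_{k+1})-\phi(x_k)=\arcsin\xi_k. \tag{4.3}$$

Let $\varepsilon_k=\|s_k\|/2$. By (4.1), $\|s_{k+1}\|\le\|s_k\|/4$. Hence for $j>k$,

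$$\|x_j-x_k\|\ge\tfrac23\|s_k\|>\varepsilon_k+\varepsilon_j .$$

So the balls with centers $x_k$ and radii $\varepsilon_k$ are disjoint. Let $\chi$ be a $C^\infty$ function that is supported in the unit ball and equals $1$ near the origin. Put $a_k=-\sum_{j\ge k}(\arcsin\xi_j-\iota s_j)$ and

$$\phi(x)=\iota x+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{\varepsilon_k}\Big)\big[a_k+(\Phi_k-\iota I)(x-x_k)\big].$$

The $C^i$ norm of the $k$th term is $O\big(4^{ik}(\|a_k\|+4^{-k}\|\Phi_k-\iota I\|)\big)$. By Lemma 4.1(c), these norms are summable for every $i$ if $\iota=0$, and for $i\le2$ if $\iota=1$. Thus $\phi$ has the required smoothness, and it satisfies (4.3).

Now define

$$R(x)=\big(x,\ \cos\phi(x),\ \sin\phi(x)\big).$$

Then $\|R(x)\|^2=\|x\|^2+3$, $g(x)=x$ and $C(x)=I+\phi'(x)^T\phi'(x)$. In particular $C(x_k)=C_k$, and the numbers $w_k$ are those required in (1.2). The subtraction formula for the sine gives

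$$(J_{k+1}-J_k)^TR_{k+1}=-\Phi_k\sin\big(\phi(x_{k+1})-\phi(x_k)\big)=-\Phi_k\xi_k=w_kA_{k+1}s_k .$$

Therefore $\hat y_k=B_{k+1}s_k$.

Suppose the method has reached $(x_k,A_k)$. By Lemma 4.1(a), its search direction is a positive multiple of $-u_k$. The exact line search therefore returns $x_{k+1}$. By Lemma 4.1(b), the update returns $B_{k+1}$, and hence $A_{k+1}$. By induction, the method generates the prescribed sequences. Assertions (i) and (ii) now follow from Lemma 4.1 and (4.1). □

Skipping the update when $B_k^s$ is not positive definite or $\hat y_k^Ts_k\le0$, as in the experiments of [20], has no effect on these examples. In contrast, Algorithm 1 with $\sigma_1<1/2$ and $\Lambda_k\equiv\infty$ either terminates at the solution or converges to it superlinearly, on both examples and from every starting point, by Theorems 2.2 and 3.1.
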